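# Sum or Product? The Query Complexity of Clustered Preference Learning from Short Offline Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline preference logs often contain many users but only a few comparisons from each. We determine how many active comparisons a new user must then answer to obtain an $\varepsilon$-optimal policy. Users form $J$ unknown clusters, each context has $K$ actions, and each offline user supplies a fixed number $k\ge2$ of Bradley–Terry–Luce comparisons with bounded rewards. We assume that the logged questions are independent of the user and jointly cover the question space, and that the learner can choose and repeat questions. For exact clusters and polynomially many offline users, the worst-case cost is

$$\tilde\Theta\Big(\big(\min\{K,J\}+J^{1/s}\big)/\varepsilon^2\Big),\qquad s=\lfloor k/2\rfloor .$$

The upper bound holds for any known finite reward class and for norm-bounded linear rewards in any dimension. Hence, for $K\ge J^{1/s}$, short logs match the worst-case cost of knowing every cluster, up to logarithms, even though they may not identify the clusters. This sum requires both answer-dependent questions and exact clusters. If rewards within a cluster may differ by a small fixed fraction of $\varepsilon$, the cost becomes the product $\tilde\Theta(KJ^{1/s})$, for fixed $\varepsilon$, large $J$ and $K$, polynomially many contexts and sufficiently many offline users.

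## 1. Introduction

A personalized assistant or recommender has two sources of information about a new user: the logs of earlier users, and the questions it can ask directly. Logs are plentiful, but each one is usually short. Direct questions can be aimed anywhere, but the user will answer only a limited number of them.

Liu et al. (2026) combine these sources in a clustered model. They estimate every user's preferences, pool the users whose estimates are confidently close, and spend active queries on the directions that remain poorly covered. Their pooling test needs each user's own data to cover all feature directions. With a few comparisons per user it pools nothing (Remark 2.3). No other clustering rule can fully repair this, because different populations can generate identically distributed short logs.

Such logs still reveal low-order moments of the population. Diakonikolas and Kane (2020) showed that the moments of order $2s$ of a $J$-component mixture confine its components to a set of metric entropy about $J^{1/s}$. Selecting a policy from such a set by importance weighting multiplies this entropy by the number of actions $K$. A learner that knows the clusters pays only about $K$. This leads to our question:

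*When logs are too short to identify the clusters, what does this ignorance cost in active queries?*

**Contributions.** Throughout, $k$ is fixed and the upper bounds assume joint coverage (Assumption 2.2).

(i) For exact clusters, **the cost of ignorance is additive**. In Section 3 we design Cert-PL, which uses $\tilde O((\min\{K,J\}+J^{1/s})/\varepsilon^2)$ active comparisons and polynomially many offline users. It needs no separation between clusters and no coverage by any single user. The difficulty is that a predictor with small mean squared error may still miss the best action in every context. We therefore construct certificates about the *location* of errors. A certificate names $s$ predictions and guarantees that they are not all wrong. Finding at most $s-1$ actual errors then settles half of the unresolved questions.

(ii) In Section 4 we prove a **matching lower bound**, valid for any number of offline users. We also show that a learner whose questions ignore the new user's answers needs $\Omega(\min\{K,J\}^{1-1/s}J^{1/s}/\varepsilon^2)$ comparisons.

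(iii) In Section 5 we show that **small within-cluster differences turn the sum into a product**. A spread in rewards that is any fixed fraction of $\varepsilon$ forces $\Omega(KJ^{1/s}/\varepsilon^2)$ comparisons when $J$ and $K$ are large. For finite context sets we match the dependence on $K$ and $J$ up to logarithms.

Appendix A discusses earlier work and the origins of our tools.

## 2. Setting

**Notations.** We write $[n]=\{1,\dots,n\}$. Throughout, $J,K,k\ge2$, $s=\lfloor k/2\rfloor$ and $\varepsilon\in(0,1/8]$. Constants $c,C>0$ depend only on $k$ unless stated otherwise. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(JK/\varepsilon)$.

Contexts $x\in\mathcal X$ have a known distribution $\rho$, and the actions are $[K]$. User $u$ has a reward function $r_u:\mathcal X\times[K]\to[-1,1]$. The question $(x,a,a')$ receives an answer $y\in\{\pm1\}$ with mean

$$p_u(x,a,a')=\tanh\big((r_u(x,a)-r_u(x,a'))/2\big).$$

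This is the Bradley–Terry–Luce model. Given the user, all answers are independent, including answers to repeated questions. We consider two known reward classes, with a complexity parameter $H$:

- **Linear**, as in Liu et al. (2026): $r_u=\theta_u^\top\phi$ with $\|\theta_u\|_2,\|\phi\|_2\le1$, in any dimension $d$. Here $H=1$.
- **Finite**: $r_u\in\mathcal R$. Here $H=\log(2|\mathcal R|)$.

The $U$ offline users and the test user are independent draws from an unknown population. Each offline user answers $k$ questions. These are drawn jointly from an unknown law $\Lambda$, independently of the user.

The learner then asks the test user at most $N$ adaptively chosen questions and outputs a policy $\pi$. Writing $r$ and $p$ for the test user's functions, we measure

$$\mathrm{SubOpt}(\pi)=\mathbb E_{x\sim\rho}\big[\max_a r(x,a)-r(x,\pi(x))\big].$$

Its expectation is taken over the test user, the data and the learner's randomness.

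Our algorithms compare actions with the reference action $K$. We abbreviate $(x,a,K)$ to $q=(x,a)\in\mathcal Q=\mathcal X\times[K]$ and put $\nu=\rho\otimes\mathrm{Unif}[K]$. The derivative of $\tanh(t/2)$ exceeds $1/5$ on $[-2,2]$, so

$$\mathrm{SubOpt}(\pi)\le5\,\mathbb E_{x\sim\rho}\big[\max_a p(x,a)-p(x,\pi(x))\big].\tag{1}$$

**Assumption 2.1** (Exact clusters). The population is supported on at most $J$ reward functions. The bound $J$ is known, while the functions and their weights are not.

**Assumption 2.2** (Joint coverage). The law $\Lambda_{2s}$ of a user's first $2s$ questions satisfies $\nu^{\otimes2s}\le C_{\rm cov}\Lambda_{2s}$.

Assumption 2.2 concerns the collection of logs and asks nothing of any single log. Independent contexts from $\rho$ with uniformly random action pairs satisfy it with $C_{\rm cov}\le K^{2s}$.

*Remark 2.3 (Short logs defeat pairwise clustering).* If a user has fewer than $d$ comparisons, the smallest eigenvalue of the information matrix in Liu et al. (2026) equals its regularizer. Their confidence radius is then at least $1$. Their connection rule consequently creates no edge for any threshold up to $2$, the diameter of the parameter set.

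## 3. Algorithm with Exact Clusters

### 3.1. Algorithm Design: Cert-PL

*Certified Preference Learning* (Cert-PL) estimates $p$ in stages. Each successful stage fixes the prediction on at least half of the remaining questions.

**Offline Subspace.** Add a dummy question $\perp$ whose answer is always $1$, so that $p_u(\perp)=1$. Let $\bar\nu=(\nu+\delta_\perp)/2$.

In each log, keep the first $2s$ comparisons and replace each by $\perp$ independently with probability $1/2$. Regress the product of the answers on the questions (Appendix B.1). The result $\hat F$ estimates $F=\mathbb E_u\,p_u^{\otimes2s}$.

View $\hat F$ as an integral operator on $L^2(\bar\nu^{\otimes s})$. Let $V$ be the span of its top $J$ left singular functions, with fixed pointwise representatives.

**Probes.** Fix a precision $\delta\le1/2$ with $\delta^{-2}$ an integer. A *probe* of $q$ averages $\delta^{-2}$ fresh answers. It has mean $p(q)$ and variance at most $\delta^2$, and it lies in a grid $\Gamma\subset[-1,1]$ of size $\delta^{-2}+1$. Set

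$$m=\lceil(2^{s+4}J)^{1/s}\rceil,\qquad B=8\cdot12^s,\qquad b_0=7^{-4s}/2,\qquad L=2^{s+4}B/b_0 .$$

Also set $T=\lceil4\log(K/\delta)\rceil$ and $R=\lceil C\log(K/\delta)\rceil$, with $C$ sufficiently large.

A stage works on an unresolved set $\Omega\subseteq\mathcal Q$, with $\mu=\nu(\cdot\mid\Omega)$. It draws independent questions $q_{i,l}\sim\mu$ for $i\in[s]$ and $l\in[m-1]$. It probes each of them $R+1$ times, obtaining $c_{i,l}$ and $c_{i,l}^{(1)},\dots,c_{i,l}^{(R)}$. Define

$$\hat u_i^{(t)}(l)=\big(c_{i,l}^{(t)}-c_{i,l}\big)/\delta .$$

**Certificates.** A *candidate* is a tuple of predictions $\tau=((q_{i,0},c_{i,0}))_{i\in[s]}\in(\Omega\times\Gamma)^s$. Testing a candidate requires no further queries.

For $\mathbf l\in\{0,\dots,m-1\}^s$ and $I\subseteq[s]$, let $q_{\mathbf l,I}$ be the tuple whose $i$th entry is $q_{i,l_i}$ if $i\in I$ and $\perp$ otherwise. Define a linear map from functions to $(\mathbb R^m)^{\otimes s}$ by

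$$(\Phi\psi)(\mathbf l)=\delta^{-s}\sum_{I\subseteq[s]}\psi(q_{\mathbf l,I})\prod_{i\notin I}(-c_{i,l_i}).$$

Expanding a product gives

$$\Phi(p^{\otimes s})=v_1\otimes\cdots\otimes v_s,\qquad v_i(l)=\big(p(q_{i,l})-c_{i,l}\big)/\delta .\tag{2}$$

Let $P$ be the orthogonal projection onto $(\Phi V)^\perp$, and let $\alpha=Pe_0^{\otimes s}$. For $I\subsetneq[s]$ and $u=(u_1,\dots,u_s)$ with $u_i\in\mathbb R^{m-1}$, put

$$f_I(u)=\langle\alpha,w_1\otimes\cdots\otimes w_s\rangle,\qquad w_i=\begin{cases}e_0,&i\in I,\\(0,u_i),&i\notin I.\end{cases}$$

The candidate is *accepted* if

$$\alpha(\mathbf 0)\ge\frac12\qquad\text{and}\qquad\frac1R\sum_{t=1}^R\sum_{I\subsetneq[s]}\big|f_I(\hat u^{(t)})\big|\le B.\tag{3}$$

Let $W_s(\tau)$ be the indicator that $\tau$ is rejected. For a list $h$ of $i-1$ predictions, define recursively

$$W_{i-1}(h)=\mathbb E_{q\sim\mu}\min_{c\in\Gamma}W_i\big(h,(q,c)\big).$$

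**Audits.** An audit searches for an error of a predictor $\hat c$ on a set $A\subseteq\Omega$. It uses the scales $\Delta=4L\delta\,2^j\le2$, for integers $j\ge0$.

At scale $\Delta$ it draws $\lceil\Delta/\delta\rceil$ fresh contexts from $\rho$. For each sampled $x$ and each $(x,a)\in A$, it averages $\lceil32R/\Delta^2\rceil$ answers. It reports a question whose average differs from $\hat c$ by at least $\Delta/2$, if there is one.

> **Algorithm 1: Cert-PL**
>
> 1. Compute $V$ from the logs. Set $\Omega=\mathcal Q$ and $\hat p\equiv0$.
> 2. Repeat the following stage at most $T$ times, while $\nu(\Omega)>\delta/K$.
>    - Draw the probes and compute $W_0,\dots,W_s$. If $W_0>2^{-s-1}$, end the stage.
>    - Let $h$ be empty. For $i=1,\dots,s$:
>      - Let $\hat c(q)$ minimize $W_i(h,(q,c))$ over $c\in\Gamma$.
>      - Let $A=\{q\in\Omega:W_i(h,(q,\hat c(q)))\le2^{i-s-1}\}$.
>      - If $i<s$ and an audit of $(A,\hat c)$ reports $q$, append $(q,\hat c(q))$ to $h$.
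>      - Otherwise set $\hat p=\hat c$ on $A$, remove $A$ from $\Omega$, and end the stage.
> 3. Output $\pi(x)\in\arg\max_a\hat p(x,a)$.

### 3.2. Theoretical Results for Algorithm 1

Let $\eta$ be the distance from $p^{\otimes s}$ to $V$ in $L^2(\bar\nu^{\otimes s})$. The first lemma is all that we need from the logs. Proofs are in Appendix B.

**Lemma 3.1** (Offline accuracy). *Under Assumptions 2.1 and 2.2, for either reward class,*
$$\mathbb E\,\eta^2\le C\sqrt{JC_{\rm cov}}\,(H/U)^{1/4}.$$

The next two lemmas concern one stage. They hold conditionally on $V$, the test user and the earlier stages.

**Lemma 3.2** (Certificates are plentiful). *With probability at least $1/2$, we have $W_0\le2^{-s-1}$. In that case the stage removes at least half of the measure of $\Omega$.*

Call a prediction $(q,c)$ *wrong* if $|p(q)-c|\ge L\delta$. Let $\mathcal E\subseteq\Omega^s$ consist of the question tuples of accepted candidates in which all $s$ predictions are wrong.

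**Lemma 3.3** (Certificates are sound). *We have*
$$\mathbb E\,\mu^{\otimes s}(\mathcal E)\le|\Gamma|^se^{-b_0R/8}+(4mK/\delta^3)^s\eta^2 .$$

The first term decays exponentially in the number of repetitions, and the second is controlled by the offline data. This makes the certificates reliable even on the rare questions at which a good action may hide.

**Theorem 3.4** (Additive upper bound). *Suppose Assumptions 2.1 and 2.2 hold, for either reward class. Let $\ell=\log(JK/\varepsilon)$, and suppose*
$$U\ge C\,H\,C_{\rm cov}^2\,J^6K^{8s}(\ell^2/\varepsilon)^{16s}.$$
*Run Algorithm 1 with a suitable $\delta$ of order $\varepsilon/\ell^2$, and with $s$ replaced by $1$ if $J\le K$. Then $\mathbb E\,\mathrm{SubOpt}(\pi)\le\varepsilon$, and*
$$N\le C\,\frac{\min\{K,J\}+J^{1/s}}{\varepsilon^2}\,\ell^6 .$$

The probes account for the term $J^{1/s}$ and the audits for the term $K$. There are only logarithmically many audits, which is why the two terms are not multiplied. For linear rewards, neither $N$ nor $U$ depends on $d$.

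*Remark 3.5 (A fixed test user).* The theorem also holds conditionally on the test user's cluster. If that cluster has weight $w$, multiply the requirement on $U$ by $w^{-4}$. Indeed, conditioning increases $\mathbb E\eta^2$ by a factor of at most $1/w$.

## 4. Lower Bounds with Exact Clusters

Call a learner *nonadaptive* if its questions may depend on the logs but not on the test user's answers. The active rule of Liu et al. (2026) does not use the answers it collects.

**Theorem 4.1.** *For each statement below there are a finite context set and a finite reward class for which it holds, for every $U$ and every logging law $\Lambda$. Consider learners with $\mathbb E\,\mathrm{SubOpt}\le\varepsilon$ on all populations satisfying Assumption 2.1.*

*(a) Every such learner needs $N\ge c\,(\min\{K,J\}+J^{1/s})/\varepsilon^2$.*

*(b) A learner that is told the population still needs $N\ge c\min\{K,J\}/\varepsilon^2$.*

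*(c) Every nonadaptive learner needs $N\ge c\min\{K,J\}^{1-1/s}J^{1/s}/\varepsilon^2$.*

*If $\varepsilon\le J^{-1/(2s)}/3$, the instances belong to the linear class, with $d\le KJ^{1/s}$.*

Theorems 3.4 and 4.1(a) determine the query complexity up to logarithms for all $J$ and $K$. A learner that knows the population can select among its $J$ optimal policies with $\tilde O(K/\varepsilon^2)$ comparisons, as in the last step of Appendix B.7. Comparing exponents gives the following threshold.

**Corollary 4.2** (Log length needed to match known clusters). *Fix $\gamma\in(0,1]$, $k$ and $\varepsilon$, and let $K=\lceil J^\gamma\rceil$ with $J\to\infty$. In the setting of Theorem 3.4 with finite reward classes, the worst-case query complexity is within logarithmic factors of that for a known population if and only if $k\ge2\lceil1/\gamma\rceil$.*

For example, take $K=\sqrt J$ and four comparisons per offline user. Cert-PL uses $\tilde O(J^{1/2}/\varepsilon^2)$ questions, while every nonadaptive learner needs $\Omega(J^{3/4}/\varepsilon^2)$.

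## 5. Non-identical Within-cluster Users

**Definition 5.1.** A population is *$(J,\zeta)$-clustered* if there are $J$ reward functions such that every user's reward is within $\zeta$ of one of them in the supremum norm.

**Theorem 5.2** (Multiplicative cost).

*(a) Fix $\beta\in(0,1]$. There are $c,J_0,K_0>0$, depending only on $\beta$ and $k$, with the following property. For $J\ge J_0$ and $K\ge K_0$, there is an instance with at most $J$ contexts, a finite reward class and logs $\Lambda=\nu^{\otimes k}$. On this instance, for every $U$, achieving $\mathbb E\,\mathrm{SubOpt}\le\varepsilon$ on all $(J,\beta\varepsilon)$-clustered populations requires*
$$N\ge c\,KJ^{1/s}/\varepsilon^2 .$$

*(b) Suppose $\mathcal X$ is finite and Assumption 2.2 holds. For sufficiently large $U$, some learner achieves $\mathbb E\,\mathrm{SubOpt}\le20\zeta+\varepsilon$ on every $(J,\zeta)$-clustered population, with*
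$$N\le C\,KJ^{1/s}\varepsilon^{-5}\log^2(|\mathcal X|K/\varepsilon).$$

For fixed $\varepsilon$, fixed $\beta\le1/40$ and polynomially many contexts, the two parts give $\tilde\Theta(KJ^{1/s})$. If the cluster centers are known, $\tilde O(K/\varepsilon^2)$ comparisons still suffice. The extra factor arises because small individual differences can imitate the low-order moments of the actions that matter.

*Remark 5.3.* Definition 5.1 is weaker than the Euclidean closeness of parameters assumed in Appendix C of Liu et al. (2026). Theorem 5.2 does not contradict their robustness bound.

## 6. Conclusion

With short, jointly covering logs, not knowing the clusters adds $J^{1/s}$ to the active cost when the clusters are exact. It multiplies the cost by $J^{1/s}$ when they are only approximate.

We have not optimized the logarithms or the number of offline users, and the constants in Theorem 3.4 grow rapidly with $k$. Two questions remain open: the spread at which the sum turns into the product, and the exact dependence on $\varepsilon$ in Theorem 5.2.

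## Appendix

## A. Related Works and Comparisons of Main Results

**Learning from short histories.** Kausik et al. (2024) learn a latent subspace from offline second moments and use it online. For $J$ arbitrary clusters, this subspace can have dimension $J$. Kong et al. (2020) use higher moments to learn separated mixtures of regressions. Their guarantee needs some tasks whose length grows at least logarithmically with $J$. Aliakbarpour et al. (2023) learn shared representations from very small tasks. Aiyer and Shao (2026) use moment matching to prove lower bounds for ranking by average utility. Our question is the new user's query cost when the population is unidentifiable.

**Moment varieties.** The closest structural result is that of Diakonikolas and Kane (2020). They cover the near-zero set of a codimension-$J$ space of degree-$s$ forms, inside the unit ball, by $(2sJ/\varepsilon)^{O(s^2J^{1/s})}$ balls of radius $\varepsilon$. The moment subspace $V$ and the dimension count behind $J^{1/s}$ come from their work. Entropy bounds alone cannot give Theorem 3.4: Appendix B.7 obtains a cover of comparable entropy in a setting where the product is necessary.

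**Other sources of ideas.** Sayedi et al. (2010) trade abstentions against mistakes for a known finite class without noise. Our probes and audits play analogous roles. Fixing one error at a time and passing to shorter tuples follows the container method of Kleitman and Winston (1982). The lower bounds use the sample spaces of Alon et al. (1986), the change of measure of Auer et al. (2002), and the sums of code bits of Kuperberg (2006).

**Table 1.** Active comparisons, omitting logarithms and constants.

| Result | Setting | Comparisons |
|---|---|---|
| Liu et al. (2026) | Linear rewards, no users pooled | At most $d^2/\varepsilon^2$ |
| Theorems 3.4 and 4.1(a) | Exact clusters | $(\min\{K,J\}+J^{1/s})/\varepsilon^2$, tight |
| Theorem 4.1(c) | Exact clusters, nonadaptive | At least $\min\{K,J\}^{1-1/s}J^{1/s}/\varepsilon^2$ |
| Theorem 5.2 | Small fixed spread, fixed $\varepsilon$, polynomially many contexts | $KJ^{1/s}$, tight |

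## B. Detailed Proofs

### B.1. Proof of Lemma 3.1

Let $\bar\Lambda$ be the law of the masked questions. The questions are independent of the user, so the product of the masked answers has conditional mean $F$. We first construct $\hat F$ with

$$\mathbb E\|\hat F-F\|_{L^2(\bar\Lambda)}^2\le C\sqrt{H/U}.\tag{4}$$

The left side is the expected excess square loss.

*Finite class.* Use least squares over the convex hull of the $|\mathcal R|$ possible functions $p_u^{\otimes2s}$. This hull contains $F$, is bounded by $1$, and has Rademacher complexity at most $\sqrt{2H/U}$. Symmetrization and contraction give (4) (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

*Linear class.* We use the kernel of Shalev-Shwartz et al. (2011). Put $z=\phi(x,a)-\phi(x,a')$ and

$$\Psi(x,a,a')=\bigoplus_{n\ge1}(z/3)^{\otimes n}.$$

Let $\Psi(\perp)$ be a unit vector in one extra coordinate. Since $\|z\|\le2$, we have $\|\Psi\|\le1$.

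The series $\tanh(t/2)=\sum_na_nt^n$ has radius of convergence $\pi>3$. Hence $p_u$ is a linear functional of $\Psi$ with squared norm at most $1+\sum_n9^na_n^2<\infty$. It follows that $F$ is a linear functional of $\Psi^{\otimes2s}$ with norm at most a constant $D_0\ge1$.

On a ball of radius $D_0$, averaged projected stochastic gradient descent with gradients bounded by $G$ has expected excess loss at most $D_0G/\sqrt U$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). Here $G\le4D_0$, which gives (4).

*From regression to the subspace.* Masking preserves Assumption 2.2, so $\bar\nu^{\otimes2s}\le C_{\rm cov}\bar\Lambda$. As an operator, $F$ is positive semidefinite with rank at most $J$.

Let $\Pi$ project onto $V$. The truncated singular value decomposition is a best rank-$J$ approximation, so $\|(I-\Pi)\hat F\|_{\rm HS}\le\|\hat F-F\|_{\rm HS}$. Averaging over the test user gives

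$$\mathbb E_u\eta^2=\operatorname{tr}\big((I-\Pi)F(I-\Pi)\big)\le\sqrt J\,\|(I-\Pi)F\|_{\rm HS}\le2\sqrt J\,\|\hat F-F\|_{\rm HS}.$$

The last norm is the norm of $L^2(\bar\nu^{\otimes2s})$. Now apply (4) and Jensen's inequality. ∎

### B.2. Proof of Lemma 3.2

For the analysis, draw a random candidate: take independent $q_{i,0}\sim\mu$, and let $c_{i,0}$ be an imaginary probe of $q_{i,0}$. We show that it is rejected with probability at most $2^{-s-2}$.

Fix a repetition $t$ and add further imaginary probes $c_{i,0}^{(t)}$. The triples $(q_{i,l},c_{i,l},c_{i,l}^{(t)})$ are now i.i.d. over all $i\in[s]$ and $0\le l<m$. Permuting the positions $l$ within any block $i$ permutes the coordinates of $P$ in the same way.

*The first test.* The number $1-\alpha(\mathbf 0)$ is a diagonal entry of the projection $I-P$, whose trace is at most $J$. By symmetry its mean is at most $J/m^s$. Therefore

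$$\Pr[\alpha(\mathbf 0)<1/2]\le2J/m^s\le2^{-s-3}.$$

*The second test.* Extend $\hat u_i^{(t)}$ to $\hat w_i\in\mathbb R^m$ by including position $0$. Each entry has second moment at most $2$. For $S\subseteq[s]$, define

$$Y_S(\mathbf l)=\Big\langle\bigotimes_ie_{l_i},\;P\Big(\bigotimes_{i\in S}e_{l_i}\otimes\bigotimes_{i\notin S}\hat w_i\Big)\Big\rangle,$$

with each factor placed in its own block.

Fix $(l_i)_{i\in S}$ and sum over the other indices. Since $P$ is a contraction, the sum of $Y_S(\mathbf l)^2$ is at most $\prod_{i\notin S}\|\hat w_i\|^2$. Symmetry and independence of the blocks give

$$\mathbb E\,Y_S(\mathbf 0)^2\le m^{-s}\,m^{|S|}\,(2m)^{s-|S|}=2^{s-|S|}.$$

Substituting $(0,\hat u_i^{(t)})=\hat w_i-\hat w_i(0)e_0$ into the definition of $f_I$ yields

$$f_I(\hat u^{(t)})=\sum_{S\supseteq I}Y_S(\mathbf 0)\prod_{i\in S\setminus I}\big(-\hat w_i(0)\big).$$

By Cauchy–Schwarz, each term has mean absolute value at most $2^{s/2}$. Thus $\mathbb E|f_I(\hat u^{(t)})|\le3^s$. The statistic in (3) therefore has mean at most $6^s$, and it exceeds $B$ with probability at most $2^{-s-3}$.

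*Removing half of $\Omega$.* A minimum over $c$ is at most the average over an imaginary probe. Hence $\mathbb EW_0$ is at most the rejection probability, which is at most $2^{-s-2}$. Markov's inequality proves the first claim.

If $W_0\le2^{-s-1}$, then step $i$ begins with $W_{i-1}(h)\le2^{i-s-2}$. This follows by induction, because an appended question belongs to the current set $A$. Markov's inequality now gives $\mu(A)\ge1/2$ at every step. ∎

### B.3. Proof of Lemma 3.3

Write $p^{\otimes s}=\psi+g$ with $\psi\in V$ and $\|g\|=\eta$. Draw the candidate questions independently from $\mu$. For every choice of candidate values in $\Gamma^s$, Cauchy–Schwarz gives

$$\|\Phi g\|^2\le Z:=2^s\delta^{-2s}\sum_{\mathbf l}\sum_{I\subseteq[s]}g(q_{\mathbf l,I})^2 .$$

We have $\mu\le(K/\delta)\nu$, and each pattern of dummy questions has mass $2^{-s}$ under $\bar\nu^{\otimes s}$. Consequently

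$$\Pr[Z>1]\le\mathbb EZ\le(4mK/\delta^3)^s\eta^2 .$$

Condition on all the questions and on the first probes $c_{i,l}$, $l\ge1$, and suppose $Z\le1$. Fix candidate values for which all $s$ predictions are wrong and $\alpha(\mathbf 0)\ge1/2$.

In (2), write $v_i=(z_i,u_i)$, so that $|z_i|\ge L$. Since $\alpha\perp\Phi V$ and $\|\alpha\|\le1$,

$$\Big|\alpha(\mathbf 0)\prod_{i=1}^sz_i+\sum_{I\subsetneq[s]}f_I(u)\prod_{i\in I}z_i\Big|=|\langle\alpha,\Phi g\rangle|\le1 .$$

Dividing by $\prod_i|z_i|$ gives $\frac12\le\frac1L\big(1+\sum_I|f_I(u)|\big)$. Some $I$ therefore satisfies

$$|f_I(u)|\ge2^{-s}(L/2-1)>4B/b_0 .$$

The coefficients of $f_I$ are fixed by our conditioning. The variables $f_I(\hat u^{(t)})$, $t\in[R]$, are independent multilinear polynomials in fresh probes, each with mean $f_I(u)$. By Lemma C.1, each exceeds $2B/b_0$ in absolute value with probability at least $b_0$.

By Chernoff's inequality, at least $b_0R/2$ of them do so, except with probability $e^{-b_0R/8}$. In that case (3) fails. A union bound over $\Gamma^s$ completes the proof. ∎

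### B.4. Proof of Theorem 3.4

Condition on $V$ and the test user, and write $\lambda=\log(K/\delta)$. For $A\subseteq\mathcal Q$, define

$$\mathrm{Loss}(A,\hat c)=\mathbb E_{x\sim\rho}\max_{a:(x,a)\in A}|p(x,a)-\hat c(x,a)|,$$

where an empty maximum is zero. Then $\mathrm{Loss}(\mathcal Q,\hat p)$ is at most the sum of the losses on the removed sets and on the final set $\Omega$.

**Accuracy of audits.** An audit samples at most $8/\delta$ contexts. By Hoeffding's inequality, each average at scale $\Delta$ is within $\Delta/4$ of its mean, except with probability $2e^{-R}$. Our choice of $R$ makes all averages in a stage this accurate, except with probability $\delta$. The exceptional event contributes at most $2\delta$ to the stage's expected loss.

When the averages are accurate, two facts hold. Every reported prediction has error at least $\Delta/4\ge L\delta$, so it is wrong. Also, an audit reports a question whenever a context sampled at scale $\Delta$ contains an error of size at least $\Delta$ in $A$.

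**A stage ending at step $i<s$.** Condition on $(A,\hat c)$ before the audit. Let $E(x)$ be the largest error in $A$ at context $x$, and let $\omega_\Delta=\rho(E\ge\Delta)$. Summing over the dyadic scales gives

$$\mathrm{Loss}(A,\hat c)\le4L\delta+\sum_\Delta\Delta\,\omega_\Delta .$$

For each $\Delta$, the probability that the audit is accurate and reports nothing is at most $e^{-\Delta\omega_\Delta/\delta}$. Since $ye^{-y/\delta}\le\delta$, the expected contribution of this case is at most $C\delta\lambda$.

**A stage ending at step $s$.** Suppose the audits were accurate, and let $q_1,\dots,q_{s-1}$ be the reported questions. Every $q\in A$ completes an accepted candidate, because $W_s\le1/2$ there. If $(q,\hat c(q))$ is wrong, then $(q_1,\dots,q_{s-1},q)\in\mathcal E$. Hence

$$\mathrm{Loss}(A,\hat c)\le L\delta+2K\,\nu\{q:(q_1,\dots,q_{s-1},q)\in\mathcal E\}.$$

The contexts of all the audits can be drawn in advance, independently of $\mathcal E$. Bound the last measure by its sum over all choices of one sampled context and one action from each audit. Since $\nu\le\mu$ on $\Omega$, this sum has expectation at most $(8K/\delta)^{s-1}\,\mathbb E\mu^{\otimes s}(\mathcal E)$.

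By Lemma 3.3 and the choice of $R$, the expected contribution of this case is at most

$$C\delta\big(1+JK^{2s}\delta^{-4s}\eta^2\big).$$

**The unresolved set.** By Lemma 3.2, every executed stage multiplies $\nu(\Omega)$ by at most $3/4$ in conditional expectation. At termination,

$$\mathbb E\,\nu(\Omega)\le\delta/K+(3/4)^T\le2\delta/K .$$

The contexts that meet $\Omega$ therefore have expected measure at most $2\delta$.

**Total error.** Sum over the $T$ stages and remove the conditioning. By (1),

$$\mathbb E\,\mathrm{SubOpt}(\pi)\le10\,\mathbb E\,\mathrm{Loss}(\mathcal Q,\hat p)\le C\delta\lambda\big(\lambda+JK^{2s}\delta^{-4s}\,\mathbb E\eta^2\big).$$

Take $\delta$ to be a sufficiently small constant multiple of $\varepsilon/\ell^2$. Lemma 3.1 and the hypothesis on $U$ give $JK^{2s}\delta^{-4s}\,\mathbb E\eta^2\le1$. The right side is then at most $\varepsilon$.

**Total cost.** The probes of one stage use at most $sm(R+1)/\delta^2$ comparisons. One audit uses at most

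$$\sum_\Delta K\lceil\Delta/\delta\rceil\lceil32R/\Delta^2\rceil\le CKR/\delta^2 .$$

Thus $N\le C\big(J^{1/s}+(s-1)K\big)\lambda^2/\delta^2$. This proves the claim when $K<J$.

When $J\le K$, we use the same bound with $s=1$. Assumption 2.2 holds at this lower order by taking marginals. ∎

### B.5. Proof of Theorem 4.1

Set $\Delta=3\varepsilon$. In both constructions, each context has one action of reward $\Delta$, and the other actions have reward $0$. A learner that finds the good action with average probability at most $3/5$ has expected suboptimality at least $2\Delta/5>\varepsilon$.

**A known population.** Take one context and $M=\min\{K,J\}$ equally likely clusters, where cluster $j$ prefers action $j$. The logs are independent of the test user's cluster. Lemma C.3, with singleton groups, gives $N\ge cM/\varepsilon^2$. This proves (b).

**An unidentifiable population.** Fix an integer $1\le M'\le\min\{K,J\}/2$. Lemma C.2 gives a $k$-wise independent linear code with at most $J/M'$ words and length $n\ge(J/M')^{1/s}/4$.

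Take $n$ equally likely contexts and a uniformly random coset of this code. The population is uniform on pairs $(j,\sigma)$, where $j\in[M']$ and $\sigma$ belongs to the coset. At context $x$, the good action is $2j-\sigma_x$.

Each log involves at most $k$ contexts. On those contexts $\sigma$ is uniform, whatever the coset. The entire offline dataset is therefore independent of the coset. Given that dataset, the test user's pair $(j,\sigma)$ is uniform on $[M']\times\{0,1\}^n$.

Take $M'=1$. Lemma C.3, with two singleton groups in each context, gives $N\ge cJ^{1/s}/\varepsilon^2$. Choosing the harder of the two constructions proves (a).

For (c), take $M'=\lfloor\min\{K,J\}/2\rfloor$. A nonadaptive learner chooses its questions independently of $j$. In expectation, at most $2N/M'$ of them involve action $2j-1$ or $2j$. Apply Lemma C.3 conditionally on $j$, and average over $j$. This gives $N\ge cM'n/\varepsilon^2$, which is (c).

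Finally, use the features $\phi(x,a)=e_{(x,a)}$. Then $d=nK\le KJ^{1/s}$ and $\|\theta\|_2^2=n\Delta^2\le9\varepsilon^2J^{1/s}$. This proves the last statement. ∎

### B.6. Proof of Theorem 5.2(a)

Let $b=\lceil100s/\beta^2\rceil$, and let $Z$ be the mean of $b$ independent signs. Lemma C.4 gives a finitely supported $Z'$ with $|Z'|\le\beta/5$ whose first $k$ moments equal those of $Z$.

**Construction.** Form $M=\lfloor(K-1)/2^b\rfloor$ disjoint groups of $2^b$ actions in $[K-1]$. Take a code of size at most $J$ from Lemma C.2 and a uniformly random coset, and regard its bits as signs.

Let $n$ be the code length divided by $b2^b$, rounded down. For sufficiently large $J$ and $K$, we have $n\ge cJ^{1/s}$ and $M\ge\max\{30,cK\}$.

There are $n$ equally likely contexts. For each context, choose a secret group $g_x$ uniformly and independently. These groups and the coset determine the population. A user is generated as follows.

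1. Draw a word from the coset.
2. For each action in $g_x$, let $p(x,a)$ be $2\varepsilon$ times the mean of its own block of $b$ bits.
3. For every other action $a<K$, let $p(x,a)$ be an independent copy of $2\varepsilon Z'$.
4. Put $r(x,K)=0$ and $r(x,a)=2\operatorname{artanh}p(x,a)$.

On $[0,1/4]$ we have $2t\le2\operatorname{artanh}t\le2.2t$. Rewards outside the secret groups are therefore at most $4.4\varepsilon\beta/5\le\beta\varepsilon$ in absolute value. Rewards inside them are determined by the word. The population is thus $(J,\beta\varepsilon)$-clustered.

**The logs reveal nothing.** Given $k$ questions, the probability of the answers $y_1,\dots,y_k$ is $\mathbb E\prod_i(1+y_ip(q_i))/2$. This is the expectation of a polynomial of degree at most $k$ in the values of $p$.

The values in the secret groups are linear in the bits, so the bits may be replaced by fully independent signs. Moment matching then lets us replace each copy of $Z$ by a copy of $Z'$. The result depends on neither the groups nor the coset.

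**The active phase.** Given the logs, the test user's contexts are independent and have the form required by Lemma C.3, with $\Delta=4.4\varepsilon$. Suppose $N\le cnM/\varepsilon^2$ with $c$ small enough. Then the learner selects an action in $g_x$ with average probability at most $1/30+1/10$. Its expected reward is at most

$$4.4\varepsilon\Big(\frac1{30}+\frac1{10}+\frac15\Big)<1.47\varepsilon .$$

Each action in $g_x$ has $Z=1$ with probability $2^{-b}$, independently. With probability at least $1-1/e$, one of them has reward at least $4\varepsilon$. The optimal reward is always nonnegative, so its expectation exceeds $2.52\varepsilon$. The expected suboptimality therefore exceeds $\varepsilon$. ∎

### B.7. Proof of Theorem 5.2(b)

Discard contexts of probability zero, and assign each user to one center within distance $\zeta$. Clusters of weight below $\varepsilon/J$ contribute at most $2\varepsilon$ to the expected suboptimality.

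For each remaining cluster, let $\bar p_j$ be the mean of $p_u$ over the cluster. Its users satisfy $\|p_u-\bar p_j\|_\infty\le2\zeta$.

**A set containing the cluster means.** Let $y\in\{\pm1\}^{\mathcal Q}$ contain one answer by a random user to every question. For $\sigma\in\{0,\pm1\}^{\mathcal Q}$, put $G(\sigma)=\mathbb E\langle\sigma,y\rangle^{2s}$.

This quantity depends only on moments of at most $2s$ answers. By Assumption 2.2, each relevant tuple of questions is logged with positive probability. For large $U$ we can therefore compute $\hat G$ such that $G\le\hat G\le G+1$ everywhere, with probability at least $1-\varepsilon$. Work on this event and define

$$\mathcal K=\big\{f\in[-1,1]^{\mathcal Q}:\ \langle\sigma,f\rangle^{2s}\le(J/\varepsilon)\,\hat G(\sigma)\text{ for all }\sigma\big\}.$$

Jensen's inequality shows that $\mathcal K$ contains every $\bar p_j$.

**A small cover.** Suppose $\mathcal K$ shatters $D\ge1$ questions with margin $\gamma$, and let $\sigma$ be uniform signs on those questions. Then $\mathbb E_\sigma G(\sigma)\le(2sD)^s$, so

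$$\gamma D\le\mathbb E_\sigma\sup_{f\in\mathcal K}\langle\sigma,f\rangle\le(J/\varepsilon)^{1/(2s)}\sqrt{4sD}.$$

Hence $D\le4s(J/\varepsilon)^{1/s}\gamma^{-2}$.

We use the following result of Alon et al. (1997). If a $[-1,1]$-valued class on $n$ points has fat-shattering dimension at most $D\ge1$ at scale $c\varepsilon$, then it has a supremum-norm $\varepsilon$-cover of logarithmic size $O(D\log^2(n/\varepsilon))$.

Let $\mathcal P$ consist of the greedy policies of such a cover of $\mathcal K$. Then

$$\log|\mathcal P|\le CJ^{1/s}\varepsilon^{-3}\log^2(|\mathcal X|K/\varepsilon).$$

For a test user in a retained cluster, some policy in $\mathcal P$ is within $4\zeta+2\varepsilon$ of maximizing $\mathbb E_x\,p(x,\pi(x))$.

**Selection.** Ask independent questions $(x,a)\sim\nu$. The variable $Ky\,\mathbf 1\{a=\pi(x)\}$ has mean $\mathbb E_x\,p(x,\pi(x))$. Its absolute value and its variance are both at most $K$.

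By Bernstein's inequality, $CK\varepsilon^{-2}\log(|\mathcal P|/\varepsilon)$ comparisons estimate all these means to within $\varepsilon$, with probability at least $1-\varepsilon$. By (1), the empirical maximizer has expected suboptimality at most $20\zeta+O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

## C. Technical Lemmas

**Lemma C.1** (Anti-concentration). *If $f$ is a multilinear polynomial of degree at most $s$ in independent probes, then $\Pr[|f|\ge|\mathbb Ef|/2]\ge b_0$.*

*Proof.* A centered answer is bounded by $2$ and has variance at least $1-\tanh^2(1)>0.4$. Its kurtosis is therefore at most $10$, and the same holds for a centered probe.

For independent centered variables with $\|\xi\|_4\le\kappa\|\xi\|_2$, every multilinear polynomial of degree at most $s$ satisfies $\|f\|_4\le(2\sqrt3\,\kappa)^s\|f\|_2$ (Mossel et al., 2010, Section 3). With $\kappa=10^{1/4}$, this gives $\|f\|_4\le7^s\|f\|_2$.

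The Paley–Zygmund inequality applied to $f^2$ gives $\Pr[|f|\ge\|f\|_2/2]\ge(9/16)\,7^{-4s}$. Finally, $\|f\|_2\ge|\mathbb Ef|$. ∎

**Lemma C.2** (Alon et al., 1986). *For $J'\ge2$ there is a binary linear code with at most $J'$ words and length $n\in[J'^{1/s}/4,\,J'^{1/s}]$ whose uniform distribution is $(2s+1)$-wise independent.*

*Proof.* Let $h=\lfloor(\lfloor\log_2J'\rfloor-1)/s\rfloor$ and $n=2^h$. If $h=0$, take the code $\{0,1\}$.

Otherwise, use the generator matrix with columns $(1,\omega,\omega^3,\dots,\omega^{2s-1})\in\mathbb F_2^{1+sh}$, for $\omega\in\mathbb F_{2^h}$. Suppose a nonempty set of at most $2s+1$ columns sums to zero. By squaring, the power sums of the corresponding elements $\omega$ vanish in all degrees $0,\dots,2s$. This contradicts the invertibility of a Vandermonde matrix. Any $2s+1$ columns are therefore linearly independent. ∎

**Lemma C.3** (Hidden groups). *Mark $M$ disjoint groups of actions in each of $n$ contexts. Generate rewards in $[-\Delta,\Delta]$, independently across contexts and of the learner's prior information, as follows. At context $x$, draw background rewards, replacement rewards and an independent uniform group $g_x$. Use the replacement rewards on $g_x$ and the background elsewhere.*

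*If $\bar N$ is the expected number of comparisons involving a marked action, then*
$$\frac1n\sum_x\Pr[\pi(x)\in g_x]\le\frac1M+\frac1{20}+\frac{800\Delta^2\bar N}{nM}.$$

*Proof.* Put $T_0=M/(800\Delta^2)$ and fix $x$. Stop the learner, with no output, if it tries to make more than $T_0$ comparisons involving marked actions at $x$.

Condition on all the variables that generate the rewards except $g_x$. Let $P_g$ be the law of the stopped interaction when $g_x=g$. Let $P_0$ be its law when context $x$ keeps its background rewards.

Two answer laws with logits $t$ and $t'$ have KL divergence at most $(t-t')^2/8$, which here is at most $2\Delta^2$. A comparison involves at most two groups. The chain rule therefore gives $\sum_g\mathrm{KL}(P_0\|P_g)\le4\Delta^2T_0$.

By Pinsker's and Jensen's inequalities,

$$\frac1M\sum_gP_g[\pi(x)\in g]\le\frac1M+\sqrt{\frac{2\Delta^2T_0}{M}}=\frac1M+\frac1{20}.$$

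By Markov's inequality, the probability of being stopped, averaged over $x$, is at most $\bar N/(nT_0)$. ∎

**Lemma C.4** (Small variables with matching moments). *Let $Z$ be the mean of $b\ge s+1$ independent uniform signs. There is a finitely supported $Z'$ with $|Z'|\le2\sqrt{s/b}$ whose first $2s+1$ moments equal those of $Z$.*

*Proof.* Gauss quadrature with $s+1$ nodes has positive weights and is exact through degree $2s+1$. Its nodes are the eigenvalues of the Jacobi matrix of order $s+1$ (Golub and Welsch, 1969).

The orthonormal polynomials of $Z$ are the normalized elementary symmetric polynomials in the signs. Their three-term recurrence gives a Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{i(b-i+1)}/b$, for $i\in[s]$. Every absolute row sum is at most $2\sqrt{s/b}$, which bounds the nodes. ∎
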